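\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Sbar}{\overline{S}}
\DeclareMathOperator{\poly}{poly}

\title{Learning and Testing Variable Partitions of Bounded Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $F$ be a function from $\Sigma^n$ to a field. A bipartition of its variables has rank at most $r$ if $F$ is a sum of $r$ products $G(X)H(Y)$, where $X$ and $Y$ are the two sides of the input. Additive decompositions have rank at most two. A Boolean function has bounded rank exactly when the two sides can compute it with bounded communication. We show that for every fixed $r$, such bipartitions can be found in polynomial time from queries to $F$, with no assumption on the functions $G$ and $H$.
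\begin{enumerate}
\item Under any product measure, all bipartitions of rank $r$ can be learned at once in time $\poly(n/\eps)$. The output consists of at most $(n+2)^{2r}$ systems of implications. Their solutions include every bipartition that is $\poly(\eps/n)$-close to rank $r$, and only bipartitions that are $\eps$-close to rank $r$. At least $\Omega(n^{r-1})$ systems are needed.
\item The existence of a balanced bipartition of rank $r$ is testable in polynomial time with one-sided error.
\item If a Boolean function has such a balanced bipartition, then under the uniform measure the first result persists when an adversary controls a random $49\%$ of the truth table.
\end{enumerate}
The main tool is a procedure that finds, in any dense subset of a product space, either a large product set or a few coordinates that witness dependence. As an application we recover a good variable order for a constant-width read-once branching program from a corrupted oracle.
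\end{abstract}

\section{Introduction}
\label{sec:intro}

A function can be handled by divide-and-conquer when its variables split into two groups that interact little. Bogdanov and Wang~\cite{BW20} asked how to find such a split when the function is available only as an oracle. Their algorithms look for groups that do not interact at all up to a small error, so that $F$ is close to $G(X)+H(Y)$.

Divide-and-conquer needs much less than this. It is enough that the two groups interact through a narrow interface, as do two subsystems that exchange a few bits. This is the notion of decomposition used in logic synthesis~\cite{Cur62}, in best-partition communication complexity~\cite{KN97}, and for tensor trains~\cite{Ose11}. A single exchanged bit can put $F$ far from additive. We study the variable partitioning problem in this setting.

\paragraph{Our contributions}
Let $F\colon\Sigma^n\to\F$, where $\F$ is a field, and let $\mu$ be a product measure on $\Sigma^n$. We identify a bipartition of the variables with its first side $S$. Its \emph{rank} is the rank of the matrix $F(X,Y)$ whose rows and columns are the assignments to $S$ and to $\Sbar$. Its \emph{cost} is
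\[
\delta_r(S)=\min_{G_1,H_1,\dots,G_r,H_r}\ \Pr_\mu\Bigl[F(X,Y)\ne\sum\nolimits_{l=1}^r G_l(X)H_l(Y)\Bigr].
\]
There may be exponentially many bipartitions of cost zero, so we describe them implicitly. An \emph{implication system} is a set of constraints of the forms $i\in S$, $i\notin S$, and $(i\in S\Rightarrow j\in S)$.

Throughout, $r\ge1$, $n\ge2$, and $0<\eps,\gamma\le1/2$. The letter $c$ denotes an exponent of size $2^{\OO(r)}$, which may differ between statements.

\begin{theorem}
\label{thm:main}
There is an algorithm that given $n,r,\eps,\gamma$ and oracle access to $F$ runs in time $(n/\eps\gamma)^c$ and outputs at most $(n+2)^{2r}$ implication systems. With probability at least $1-\gamma$,
\begin{enumerate}
\item every $S$ with $\delta_r(S)\le(\eps/n)^c$ satisfies one of the systems, and
\item every $S$ that satisfies one of the systems has $\delta_r(S)\le\eps$.
\end{enumerate}
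\end{theorem}

The running time does not depend on $|\Sigma|$, and the functions $G_l$ and $H_l$ may be arbitrarily complex. We know of no published algorithm for general $F$ and $r\ge2$ that substantially improves on trying all bipartitions. Proposition~\ref{prop:lower} shows that the number of systems is optimal up to a constant factor in the exponent.

Having all the bipartitions lets us pick a useful one. Call $S$ \emph{balanced} if $n/3\le|S|\le2n/3$. Some requirement of this kind is needed, since splitting off one Boolean variable always has rank at most two.

\begin{theorem}
\label{thm:test}
Having a balanced bipartition of rank at most $r$ is testable with one-sided error in time $(n/\eps)^c$. Moreover, if some balanced bipartition has cost $\delta$, then one of cost at most $4n\delta^{1/c}+\eps$ can be found in time $(n/\eps\gamma)^c$ with probability $1-\gamma$.
\end{theorem}

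Like the general algorithm of~\cite{BW20}, these results tolerate an inverse polynomial rate of worst-case errors. A constant rate can be tolerated in the following persistent form of Massart noise~\cite{MN06}. Every input is declared faulty independently with probability $1/2-\lambda$. An adversary sees $F$ and the faults, and then fixes the value at each faulty input. We call the resulting Boolean function a \emph{$\lambda$-reliable oracle} for $F$.

\begin{theorem}
\label{thm:noise}
Let $\mu$ be uniform and let $F\colon\{0,1\}^n\to\{0,1\}$ have a balanced bipartition of rank at most $r$. If $n\ge c\log(n/\eps\gamma\lambda)$, then the conclusion of Theorem~\ref{thm:main} for $F$ can be attained from a $\lambda$-reliable oracle in time $(n/\eps\gamma\lambda)^c$.
\end{theorem}

We do not know whether $c$ can be made polynomial in $r$, whether a constant rate of worst-case errors can be handled, or whether Theorem~\ref{thm:main} has an analogue for the 2-norm.

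\begin{table}[t]
\centering
\begin{tabular}{llll}
\toprule
Notation & Meaning & Notation & Meaning\\
\midrule
$S$ & a bipartition & $\delta_r(S)$ & distance from rank $r$\\
$A,B,P,Q$ & blocks of variables & $M(\omega)$ & pivot matrix\\
$d(U)$ & defect of a set of coordinates & $e(P,Q)$ & dependence score\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Ideas and techniques}
Bogdanov and Wang test each pair of variables for dependence and glue the pairwise results together. At higher rank their test says nothing. In $(x_1+\dots+x_n)^2$ all pairs are dependent, yet all bipartitions have rank at most three. We test dependence relative to a \emph{pivot} instead. This is a nonsingular $k\times k$ matrix of values of $F$, whose rows and columns vary on two sets $A\subseteq S$ and $B\subseteq\Sbar$. Suppose that the rank goes up when $i$ is added to the row side and $j$ to the column side. Then either $S$ obeys the implication $i\in S\Rightarrow j\in S$, or we have found a larger pivot for $S$. The second outcome can occur at most $r$ times.

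The pairwise tests can be glued together if the pivot is nonsingular for almost every setting of the other variables. This is automatic for low-degree polynomials over a large field, but for general functions it fails badly. For example, divide $n$ variables with values $\pm1$ into $n^{0.1}$ equal groups. Let $F$ be zero if some group sum is within $n^{0.1}$ of zero, and otherwise an arbitrary function of the signs of these sums. On every subcube of dimension below $n^{0.1}$, every union of groups has rank at most one. Its true rank can be exponential.

Our main technical result, Proposition~\ref{prop:product}, deals with the set of inputs on which the pivot is nonsingular. It has two possible outcomes. The first is a set of logarithmically many coordinates on which this set is often not a product. From it we extract two blocks of variables that can be merged, at the price of one more branch towards a larger pivot. The second is a large product set on which the pivot is almost always nonsingular. We then replace each coordinate that falls outside this product set by a formal linear combination with a value inside it. This repairs the pivot almost everywhere, and it increases the expected number of queries only polynomially.

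\paragraph{Application to branching programs}
In Section~\ref{sec:app} we consider a constant-width read-once branching program with an unknown variable order, given by a corrupted oracle. One run of Theorem~\ref{thm:main} provides enough bipartitions to build an order of approximately polynomial width, and a weighted program in that order can then be learned.

\paragraph{Relation to other learning and testing problems}
Bogdanov and Prakriya~\cite{BP21} improved the query complexity of testing additive partitionability. For polynomials, the case $r=1$ is the problem of finding variable-disjoint factors~\cite{SV10}.

The result closest in form to Theorem~\ref{thm:main} is due to Oum and Soko\l owski~\cite{OS26}, who extend work of Boja\'nczyk et al.~\cite{BPP25}. They give a polynomial-size encoding of all the small cuts of an integer-valued symmetric submodular function. Our implication systems are analogues of their blocking digraphs, which go back to Geelen~\cite{Gee96}. Their theorem does not apply here. Neither the rank nor its logarithm is submodular,\footnote{For the rank, take $(1+x_1y_1)(1+x_2y_2)$ and the sets $\{x_1\}$, $\{x_2\}$. For its logarithm, take $u+v+x_1y_1+x_2y_2$. The sets $\{u,x_1,y_1\}$ and $\{u,x_1,x_2\}$ have ranks 2 and 4, while their union and intersection have rank 3.} and exact ranks cannot be computed from polynomially many queries.

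Read-once branching programs are learnable with membership and equivalence queries when the order is given~\cite{GG95,BBB00}. Nakamura~\cite{Nak00} handles unknown orders at width two. For algebraic programs of unbounded width, finding an optimal order is NP-hard~\cite{BDGT24,RS25}, and there are algorithms for generic instances~\cite{BDGT24,CLZ22}. These works concern functions that have low rank along an entire order. Theorem~\ref{thm:main} needs only one such bipartition and makes no genericity assumption.

\section{Some additional definitions}
\label{sec:def}

The alphabet $\Sigma$ is finite. Queries, samples from the marginals of $\mu$, and field operations have unit cost. Two functions are \emph{$\alpha$-close} if they differ with probability at most $\alpha$.

A \emph{mixture} on a set $P$ of variables is a formal linear combination of assignments to $P$. Its coefficients are polynomials over $\F$ in auxiliary indeterminates. If $u$ and $v$ are mixtures on disjoint sets, then $u\otimes v$ is a mixture on their union. We extend $F$ to mixtures by linearity.

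Every draw of a random mixture uses fresh indeterminates, and we identify outcomes that differ only in the names of these. Ranks are taken over the field of rational functions. We often use the fact that substituting values for indeterminates cannot increase the rank. Appendix~\ref{app:impl} explains how the indeterminates are replaced by random field elements.

\section{Approximating a function across a given partition}
\label{sec:cross}

A matrix of rank $k$ is determined by $k$ rows and $k$ columns that meet in a nonsingular submatrix. We need a robust form of this skeleton decomposition~\cite{GTZ97}. The proof is a standard exchangeability argument.

\begin{claim}
\label{claim:cross}
Suppose $F$ is $\alpha$-close to a function with values in an extension of $\F$ that has rank at most $r$ across $S$. Then there are $k\le r$ rows $a_p$ and columns $b_q$ such that $M=[F(a_p,b_q)]$ is nonsingular and $F$ is $6r\alpha^{1/3}$-close to
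\begin{equation}
\label{eq:cross}
[F(X,b_q)]_q\;M^{-1}\;[F(a_p,Y)]_p .
\end{equation}
In particular, $\delta_r(S)\le6r\alpha^{1/3}$.
\end{claim}

\begin{proof}
We may assume $0<\alpha<1$. Sample $N=\lceil\alpha^{-1/3}\rceil$ rows and $N$ columns independently. Let $X$ and $Y$ be the last row and column, and let $M$ be a maximal nonsingular submatrix on the others. Except with probability $N^2\alpha$, the sampled matrix has rank at most $r$.

If~\eqref{eq:cross} differs from $F(X,Y)$, then deleting the last row and column lowers the rank. In a matrix of rank at most $r$, there are at most $2r$ indices whose row and column cannot be deleted without lowering the rank, because each must meet a fixed maximal nonsingular submatrix. By symmetry, the probability that $k>r$ or that~\eqref{eq:cross} is wrong is at most $N^2\alpha+2r/N\le6r\alpha^{1/3}$. Now fix the first $N-1$ rows and columns.
\end{proof}

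\section{Finding a product set in a dense set}
\label{sec:product}

In this section $\nu$ is a product measure on a finite product space $\Omega=\prod_i\Omega_i$ with at most $m$ coordinates, and $T\subseteq\Omega$ has measure at least $\eta$.

For a set $U$ of coordinates, a \emph{random box} on $U$ is formed from three independent points $y^1,y^2,y^3$. Each coordinate in $U$ takes its value from any of the three points, and all other coordinates agree with $y^1$. The box is \emph{flat} if its points in $T$ form a product subset of $\{1,2,3\}^U$, possibly empty. The \emph{defect} $d(U)$ is the probability that the box is not flat. Sub-boxes of flat boxes are flat. Hence $d$ is monotone in $U$, and it also bounds the corresponding probability for boxes formed from two points.

Let $K(z,x)$ be the set of coordinates $i$ such that replacing $z_i$ by $x_i$ turns $z$ into a point outside $T$. The set $G(z)=\{x:K(z,x)=\emptyset\}$ is a product set.

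\begin{proposition}
\label{prop:product}
Let $0<\beta\le1$, and put $\theta=\eta^2/24$, $N=\lceil2/\theta\rceil$, and $\zeta=\beta\theta^2/(mN)^4$. With $\poly(m/\eta\beta)\log(1/\gamma)$ samples and membership queries to $T$, and with probability $1-\gamma$, Algorithm~\ref{alg:product} returns either
\begin{enumerate}
\item[(a)] a set $U$ of $\OO(\log(2/\eta))$ coordinates with $d(U)\ge\zeta$, or
\item[(b)] a point $z\in T$ with $\nu(G(z))\ge\eta^2/8$ and $\nu(G(z)\setminus T)\le\beta\,\nu(G(z))$.
\end{enumerate}
\end{proposition}

It is essential that $U$ is fixed before the box is drawn. A set chosen after seeing the box would range over quasi-polynomially many candidates. The algorithm restricts attention to the sets $J$ for which
\[
s(J)=\Pr_{z,x}\,[z\in T\text{ and }J\subseteq K(z,x)]
\]
is large. It enumerates them one element at a time, as in frequent itemset mining~\cite{AS94}.

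\begin{algorithm}[ht]
\caption{A dependent set of coordinates or a large product set}
\label{alg:product}
\begin{algorithmic}[1]
\State Set $\cH=\{\emptyset\}$;
\While{some set $J'=J\cup\{i\}\notin\cH$ with $J\in\cH$ has not been examined}
\State Estimate $s(J')$ within $\theta/2$, and add $J'$ to $\cH$ if the estimate is at least $3\theta/2$;
\State Leave the loop if $|\cH|=N$ or $\cH$ has a member of size at least $\log_2(2/\theta)$;\label{line:exit}
\EndWhile
\For{all $J,J'\in\cH$ and all coordinates $i,j$}
\State Estimate $d(U)$ within $\zeta/2$ for $U=J\cup J'\cup\{i,j\}$;
\State Return $U$ if the estimate is at least $3\zeta/2$;
\EndFor
\State Sample points $z$, estimate $\nu(G(z))$ and $\nu(G(z)\setminus T)$, and return one that satisfies (b);
\end{algorithmic}
\end{algorithm}

Assume that all estimates are accurate. Any set that is returned satisfies (a). So for the rest of the section we assume that every set $J\cup J'\cup\{i,j\}$, and therefore each of its subsets, has defect at most $2\zeta$.

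For an assignment $a$ to $J$, let $p_J(a)$ be the probability of the event defining $s(J)$ conditioned on $z_J=a$. Let $q_J(a)$ be its probability conditioned on $x_J=a$. Both functions have mean $s(J)$. The first claim is a sphere-packing bound.

\begin{claim}
\label{claim:pack}
Let $\mathcal J$ be a family of sets whose pairwise unions have defect at most $2\zeta$. For $J\in\mathcal J$, let $\rho_J\le L$ be a probability density with respect to $\nu$ on the assignments to $J$. Then
\[
\sum\nolimits_{J\in\mathcal J}\E[\rho_J\,p_J]\le1+|\mathcal J|^2L^2\zeta.
\]
\end{claim}

\begin{proof}
Let $E(J,a)$ be the set of $x$ for which $z=(a,x_{-J})$ is in $T$ and $J\subseteq K(z,x)$. Its measure is $p_J(a)$.

Suppose $x\in E(J,a)\cap E(J',a')$ and $i\in J\setminus J'$. The points $z=(a,x_{-J})$ and $z'=(a',x_{-J'})$ are in $T$, and $z'_i=x_i$. If a box on $J\cup J'$ through $x,a,a'$ were flat, then replacing $z_i$ by $x_i$ would keep $z$ in $T$. This contradicts $i\in K(z,x)$.

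Now draw $a_J$ from $\rho_J$ independently for each $J$. Any two of the sets $E(J,a_J)$ intersect in expected measure at most $2\zeta L^2$. The claim follows from Bonferroni's inequality.
\end{proof}

Taking $\mathcal J=\cH$ and $\rho_J=1$ gives $\theta|\cH|<2$. Next, if a flat two-point box has a vertex in $T$ with no neighbor in $T$, then no other vertex is in $T$. By symmetry among the vertices, $s(J)\le2^{-|J|}+d(J)$. Every $J\in\cH$ therefore has $2^{-|J|}>\theta/2$. It follows that the loop was not left in line~\ref{line:exit}.

Let $\partial\cH$ be the family of sets $J\cup\{i\}\notin\cH$ with $J\in\cH$. It has at most $mN$ members. All of them were examined, so they satisfy $s\le2\theta$. Every set outside $\cH$ contains one of them, as we see by adding its elements one at a time.

The \emph{conflict set} of two points is $C(z,z')=K(z,z')\cap K(z',z)$. We show next that it is concentrated on polynomially many values.

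\begin{claim}
\label{claim:conflict}
For independent $z,z'$, the probability that both are in $T$ and $C(z,z')$ is not a union of two members of $\cH$ is at most $11\theta$.
\end{claim}

\begin{proof}
Let $\Phi(J)=\E[p_Jq_J]$. Apply Claim~\ref{claim:pack} to the sets in $\partial\cH$ with $s(J)\ge\theta/mN$, taking $\rho_J=q_J/s(J)$ and $L=mN/\theta$. The sum of $\Phi(J)/s(J)$ over these sets is at most $2$. The remaining sets have $\Phi(J)\le s(J)<\theta/mN$. Hence
\begin{equation}
\label{eq:phi}
\sum\nolimits_{J\in\partial\cH}\Phi(J)\le2\cdot2\theta+\theta=5\theta.
\end{equation}
Draw a third point $w$. Split $C=C(z,z')$ into $C_1=C\cap K(z,w)$ and $C_2=C\setminus K(z,w)$, and fix $J\in\partial\cH$.

If $z,z'\in T$ and $J\subseteq C_1$, then both of the events
\[
\{z\in T,\ J\subseteq K(z,w)\}\qquad\text{and}\qquad\{z'\in T,\ J\subseteq K(z',z)\}
\]
occur. Given $z_J=a$, they are independent and have probabilities $p_J(a)$ and $q_J(a)$. So this case has probability at most $\Phi(J)$.

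Suppose instead that $z,z'\in T$ and $J\subseteq C_2$. If the box on $J$ formed from $z,z',w$ is flat, then for $\tilde z=(w_J,z_{-J})$ both of the events
\[
\{\tilde z\in T,\ J\subseteq K(\tilde z,z')\}\qquad\text{and}\qquad\{z'\in T,\ J\subseteq K(z',z)\}
\]
occur. Given $z'_J=a$, the first depends on $w_J,z_{-J}$ and has probability $q_J(a)$. The second depends on $z_J,z'_{-J}$ and has probability $p_J(a)$. So this case has probability at most $\Phi(J)+2\zeta$.

By~\eqref{eq:phi} and a union bound, the probability that $z,z'\in T$ and one of $C_1,C_2$ is outside $\cH$ is at most $10\theta+2\zeta mN\le11\theta$.
\end{proof}

Outside their conflict set, two points can be moved towards each other without leaving $T$.

\begin{claim}
\label{claim:walk}
Let $U$ be fixed with $d(U)\le2\zeta$. For independent $z,z'$, each of the following events has probability at most $2\zeta m^2$:
\begin{enumerate}
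\item $z,z'\in T$, $C(z,z')\subseteq U$, and $K(z,z')$ meets $U$;
\item $z\in T$ and $z'\in G(z)\setminus T$.
\end{enumerate}
\end{claim}

\begin{proof}
Number the coordinates so that those outside $U$ are $1,\dots,g$. Start from $(u,u')=(z,z')$ with $z\in T$. In step $j=1,\dots,g$, copy $u'_j$ into $u$ if $j\notin K(u,u')$, and otherwise copy $u_j$ into $u'$. The point $u$ stays in $T$.

We first control the distribution of the walk. Consider the map on $T\times\Omega_j$ that exchanges the $j$-th coordinate of the point with the second component whenever the new point is in $T$. It is a measure-preserving involution. By induction, on the event $z\in T$ the pair $(u,z'_{>j})$ after step $j$ is distributed according to the product measure restricted to $u\in T$. At that time $u'=(u_{\le j},z'_{>j})$. So any event about $(u,u')$ is at most as likely as it would be for two random points that share their first $j$ coordinates and are otherwise independent.

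Just before step $j$, consider for each $i>j$ the two boxes on $\{j,i\}$ formed from $u$ and $u'$, one based at each point. After the last step, consider the box on $U$ formed from $u$ and $u'$. There are at most $m^2$ boxes in all. By the previous paragraph, the probability that $z\in T$ and one of them is not flat is at most $2\zeta m^2$. We show that neither event occurs when they are all flat.

When a point moves within $T$ along coordinate $j$, flatness on $\{j,i\}$ means that this does not affect whether changing coordinate $i$ leaves $T$. In the first event, it follows by induction that both points stay in $T$, and that $K(u,u')$ and $K(u',u)$ never change on the unprocessed coordinates. Indeed $j$ is not a conflict, so if $u$ cannot move in step $j$ then $u'$ can. At the end, $u$ and $u'$ are opposite vertices of a flat box and both lie in $T$. The whole box is then in $T$, so $K(z,z')$ does not meet $U$.

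For the second event, run the walk with $U=\emptyset$. The set $K(u,u')$ starts out empty and stays empty. So $u$ moves in every step and ends at $z'$, which must then be in $T$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:product}]
Apply Claim~\ref{claim:walk} to each of the at most $mN^2$ sets $J\cup J'\cup\{i\}$ with $J,J'\in\cH$. Together with Claim~\ref{claim:conflict} this gives
\[
\Pr[z,z'\in T,\ K(z,z')\ne\emptyset]\le11\theta+2\zeta m^3N^2\le12\theta=\eta^2/2.
\]
Therefore $\Pr[z\in T,\ z'\in G(z)]\ge\eta^2/2$. With probability at least $\eta^2/4$, a random $z$ is in $T$ and has $\nu(G(z))\ge\eta^2/4$.

By the second part of Claim~\ref{claim:walk} and Markov's inequality, the probability that $z\in T$ and $\nu(G(z)\setminus T)>\beta\eta^2/16$ is at most $32\zeta m^2/\beta\eta^2\le\eta^2/8$. So with probability at least $\eta^2/8$, a random $z$ is in $T$ and meets both of the bounds $\nu(G(z))\ge\eta^2/8$ and $\nu(G(z)\setminus T)\le\beta\eta^2/8$ with a factor of two to spare. Sampling finds and certifies a point that meets them.
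\end{proof}

\section{Variable partitioning at bounded rank}
\label{sec:main}

The state of our algorithm is a distribution over pivots. A \emph{frame of order $k$} consists of a partition of the variables into blocks and an independent random variable $\omega_P$ for each block $P$. Two blocks $A$ and $B$ are designated, and they may be empty. The others are \emph{ordinary}. For an ordinary block, $\omega_P$ is a mixture on $P$. For the designated blocks, $\omega_A=(a_1,\dots,a_k)$ and $\omega_B=(b_1,\dots,b_k)$ are lists of mixtures. The \emph{pivot} is the $k\times k$ matrix
\[
M(\omega)=\Bigl[F\Bigl(a_p\otimes b_q\otimes\bigotimes\nolimits_{P\text{ ordinary}}\omega_P\Bigr)\Bigr]_{p,q}.
\]
It is linear in each $\omega_P$, including $\omega_A$ and $\omega_B$. We denote a frame by the law $\nu$ of $\omega$. It is an \emph{$(\eta,\Lambda)$-frame} if the following hold.
\begin{description}
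\item[Nonsingularity:] $\Pr[\det M(\omega)\ne0]\ge\eta$. The empty matrix has determinant one.
\item[Smoothness:] There are numbers $\Lambda_P\ge1$ with product at most $\Lambda$ such that every assignment $x$ to $P$ occurs in $\omega_P$ with probability at most $\Lambda_P\,\mu(x)$.
\item[Coverage:] For ordinary $P$, setting all indeterminates to zero turns $\omega_P$ into a single assignment, distributed according to $\mu$.
\end{description}
The \emph{initial frame} has order zero and $A=B=\emptyset$. Each variable is an ordinary block and is sampled from $\mu$. This is a $(1,1)$-frame.

A bipartition $S$ \emph{respects} a frame if it is a union of blocks that contains $A$ and is disjoint from $B$. We then call $A$ and the ordinary blocks in $S$ \emph{left}, and the other blocks \emph{right}.

\begin{claim}
\label{claim:cert}
If $S$ respects an $(\eta,\Lambda)$-frame of order $r+1$, then $\delta_r(S)\ge\eta/\Lambda$.
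\end{claim}

\begin{proof}
Take a closest function of rank at most $r$ across $S$. The pivot is singular unless it involves an assignment on which this function differs from $F$. By smoothness and independence, that has probability at most $\Lambda\delta_r(S)$.
\end{proof}

\paragraph{The dependence score}
An ordered pair $(P,Q)$ of distinct blocks is \emph{admissible} if $P\ne B$ and $Q\ne A$. Its \emph{test matrix} is formed from three independent draws $\omega,\omega',\omega''$ and a point $x\sim\mu$.

To obtain the rows, list $x_A$ and the $3k$ mixtures in $\omega_A,\omega'_A,\omega''_A$. If $P\ne A$, replace each of them by its three tensor products with $\omega_P,\omega'_P,\omega''_P$. The columns are obtained in the same way from $B$ and $Q$. The entries are values of $F$, with all remaining blocks set according to $\omega$. The \emph{score} $e(P,Q)$ is the probability that the test matrix has rank greater than $k$.

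\paragraph{Operations on frames}
We use four ways of deriving a new frame from an $(\eta,\Lambda)$-frame $\nu$. All of them preserve coverage. Operations on lists are entrywise.
\begin{description}
\item[Merging] two blocks $\{P,Q\}\ne\{A,B\}$ replaces them by their union, with the variable $\omega_P\otimes\omega_Q$. The union is designated if one of the two was. The pivot and the parameters are unchanged.

\item[Spreading] over a set $U$ of blocks replaces $\omega_P$ for each $P\in U$ by $y^1+t_1(y^2-y^1)+t_2(y^3-y^1)$. Here $y^1,y^2,y^3$ are independent draws of $\omega_P$, and $t_1,t_2$ are fresh. The result is an $(\eta,3^{|U|}\Lambda)$-frame.

\item[Repairing] uses a product set $G=\prod_PG_P$ on which the pivot is singular with conditional probability at most $\beta$. Draw $\omega_P$, and keep it if it is in $G_P$. Otherwise replace it by $\omega_P+t(y-\omega_P)$, where $t$ is fresh and $y$ is a new draw conditioned on $G_P$. Setting the new indeterminates to one gives a sample of $\nu$ conditioned on $G$. If $G_P$ has measure $g$, then $\Lambda_P$ grows by a factor of $1+(1-g)/g=1/g$. The result is therefore a $(1-\beta,\Lambda/\nu(G))$-frame.

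\item[The child] of an admissible pair $(P,Q)$ has order $k+1$ and designated blocks $A\cup P$ and $B\cup Q$. Their lists are $k+1$ distinct random rows and $k+1$ distinct random columns of the test matrix. There are at most $9k+3$ of each to choose from. The new smoothness constant on the left is at most $12$ times the product of the old ones, and likewise on the right. The child is thus a $(2^{-18k-6}e(P,Q),\,144\Lambda)$-frame.
\end{description}

\paragraph{The algorithm}
Put $m=n+2$, $\alpha=(\eps/6r)^3$, $\beta=\alpha/3m^2$, and $\eta_0=1$. Given $\eta_k$, let $\zeta_k$ be the value of $\zeta$ in Proposition~\ref{prop:product} for $m,\eta_k,\beta$, and put
\[
\beta_k=\zeta_k/2m^2,\qquad\eta_{k+1}=2^{-18k-6}\beta_k .
\]
Note that $\beta_k\le\beta$. We run Algorithm~\ref{alg:main} on the initial frame. At order $k$, scores are estimated within $\beta_k/2$. The whole run aborts if a search fails or if it exceeds its time bound.

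\begin{algorithm}[ht]
\caption{Exploring a frame $\nu$ of order $k$}
\label{alg:main}
\begin{algorithmic}[1]
\Loop
\State Run Algorithm~\ref{alg:product} on $T=\{\omega:\det M(\omega)\ne0\}$ with parameters $m,\eta_k,\beta$;
\If{it returns a set $U$ of blocks}
\State Let $\nu'$ be $\nu$ spread over $U$;
\State Find $P\ne Q$ whose admissible orderings all have estimated score $\ge3\beta_k/2$ in $\nu'$;\label{line:pair}
\State If $k<r$, explore the children of these orderings in $\nu'$;
\State If $\{P,Q\}=\{A,B\}$ then return, else merge $P$ and $Q$ in $\nu$;
\Else
\State Let $\nu'$ be $\nu$ repaired with $G(z)$, where $z$ is the point returned;
\State Call an admissible pair an \emph{arc} if its estimated score in $\nu'$ is at least $3\beta/2$;
\State If $k<r$, explore the children of all arcs in $\nu'$;
\State Output the system ``$S$ respects $\nu'$ and no arc goes from left to right'', and return;\label{line:out}
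\EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

The condition in line~\ref{line:out} is an implication system. It is unsatisfiable when $(A,B)$ is an arc.

\subsection{Proof of Theorem~\ref{thm:main}}

The proof rests on two claims, which are proved after the theorem. The first ensures that line~\ref{line:pair} succeeds. The second glues the pairwise tests together.

\begin{claim}
\label{claim:spread}
If $d(U)\ge\zeta>0$, then in the frame spread over $U$ there are two blocks whose admissible orderings all have score at least $\zeta/m^2$.
\end{claim}

\begin{claim}
\label{claim:glue}
Let $S$ respect a $(1-\beta,\Lambda)$-frame of order $k\le r$. If $e(P,Q)\le2\beta$ for every left $P$ and right $Q$, then $\delta_r(S)\le\eps$.
\end{claim}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume that all estimates are accurate and all calls to Algorithm~\ref{alg:product} succeed. By Claim~\ref{claim:spread}, line~\ref{line:pair} always finds a pair. Each admissible ordering of such a pair, and each arc, has score at least $\beta_k$. By induction their children are $(\eta_{k+1},\Lambda_{k+1})$-frames, where $\Lambda_0=1$ and $\Lambda_{k+1}=\Lambda_k(2/\eta_k)^{\OO(1)}$. This includes the children of order $r+1$, which are not explored. Since $1/\eta_{k+1}\le2^{\OO(k)}(rn/\eps\eta_k)^{\OO(1)}$, we can choose $c=2^{\OO(r)}$ so that
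\[
(\eps/n)^c<\eta_{r+1}/\Lambda_{r+1}.
\]

For part 1, let $\delta_r(S)\le(\eps/n)^c$ and suppose $S$ respects the frame being explored. If the two blocks of line~\ref{line:pair} are on the same side, then $S$ still respects the frame after they are merged. If they are on different sides, then the ordering from left to right is admissible, and $S$ respects its child. In line~\ref{line:out}, either $S$ satisfies the system or it respects the child of an arc. Now $S$ respects the initial frame, and by Claim~\ref{claim:cert} it respects no child of order $r+1$. So it satisfies one of the systems.

Part 2 follows from Claim~\ref{claim:glue}, because admissible pairs that are not arcs have score at most $2\beta$.

Each merge removes an ordinary block. A call therefore explores at most $2n+(n+1)^2<(n+2)^2$ children, and there are at most $(n+2)^{2r}$ calls in all. Each outputs at most one system. The running time and the failure probability are accounted for in Appendix~\ref{app:impl}.
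\end{proof}

\begin{proof}[Proof of Claim~\ref{claim:spread}]
The draws that underlie a sample of the spread frame form a random box on $U$. Let $\Delta(t)$ be the determinant of the pivot, as a polynomial in the new indeterminates $t=(t_P)_{P\in U}$. The vertices of the box correspond to the settings $t_P\in\{(0,0),(1,0),(0,1)\}$.

Let $t'$ be a second copy of $t$. Write $t^P$ for $t$ with $t_P$ replaced by $t'_P$, and define $t^{PQ}$ similarly. Suppose that all distinct $P,Q\in U$ satisfy
\begin{equation}
\label{eq:rankone}
\Delta(t)\,\Delta(t^{PQ})=\Delta(t^P)\,\Delta(t^Q).
\end{equation}
We show that the box is then flat. This is clear if $\Delta=0$. Otherwise $\Delta(t^P)/\Delta(t)$ depends only on $t_P$ and $t'_P$. Replacing one block at a time gives
\[
\Delta(t')\,\Delta(t)^{|U|-1}=\prod\nolimits_{P\in U}\Delta(t^P).
\]
Substitute a vertex for $t'$. The vertex is in $T$ exactly when all the factors on the right are nonzero, and each factor depends on just one of its coordinates.

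It follows that for some fixed $P$ and $Q$, identity~\eqref{eq:rankone} fails with probability at least $\zeta/m^2$. Let $(P,Q)$ be an admissible ordering. For $i,j\in\{1,2,3\}$, let $M_{ij}$ be the pivot with $P$ set to its $i$-th underlying draw and $Q$ to its $j$-th, the other blocks being left as in the spread sample.

If the $3k\times3k$ matrix $[M_{ij}]$ has rank at most $k$, then $M_{ij}=L_iR_j$ for some $k\times k$ matrices that do not involve $t_P$ or $t_Q$. By bilinearity, $\Delta$ is the product of a factor free of $t_Q$ and a factor free of $t_P$, so~\eqref{eq:rankone} holds. Hence $[M_{ij}]$ has rank greater than $k$ with probability at least $\zeta/m^2$.

Finally, take the test matrix of $(P,Q)$ in the spread frame, and set the new indeterminates of $P$ and $Q$ to zero. The result has a submatrix distributed like $[M_{ij}]$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{claim:glue}]
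Let the left blocks be $P_0=A,P_1,\dots,P_g$ and the right blocks be $Q_0=B,Q_1,\dots,Q_h$. Draw $\omega,\omega'$ from the frame and $x$ from $\mu$. Let $u_i$ be the tensor product of $\omega'$ on $P_1,\dots,P_i$ and $\omega$ on $P_{i+1},\dots,P_g$. Define $v_j$ in the same way on the right. With $a_p$ and $b_q$ taken from $\omega$, consider the groups of rows and columns
\[
R_i=(x_A,a_1,\dots,a_k)\otimes u_i,\qquad C_j=(x_B,b_1,\dots,b_k)\otimes v_j,
\]
for $0\le i\le g$ and $0\le j\le h$. Let $R_{-1}$ and $C_{-1}$ be empty.

The submatrix $R_i\times C_j$ contains a matrix distributed like the pivot. So it has rank at least $k$, except with probability $\beta$. The submatrix $(R_{i-1}\cup R_i)\times(C_{j-1}\cup C_j)$ is distributed like a submatrix of the test matrix of $(P_i,Q_j)$. So it has rank at most $k$, except with probability $2\beta$. All these bounds hold together, except with probability $3\beta m^2=\alpha$.

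Assume they hold. On the columns $C_{j-1}\cup C_j$, consecutive groups of rows span the same $k$-dimensional space. So these columns have rank $k$ over all the rows. Consecutive groups of columns therefore span the same $k$-dimensional space, and the whole matrix has rank $k$. It contains the nonsingular submatrix $M(\omega)$, so
\[
F(x_A\otimes u_g\otimes x_B\otimes v_h)=
\bigl[F(x_A\otimes u_g\otimes b_q\otimes v_0)\bigr]_q\;M(\omega)^{-1}\;\bigl[F(a_p\otimes u_0\otimes x_B\otimes v_h)\bigr]_p .
\]
The indeterminates of $\omega'$ do not occur in $M(\omega)$, so we may set them to zero. By coverage, $x_A\otimes u_g$ and $x_B\otimes v_h$ become assignments $X$ and $Y$ that are distributed according to $\mu$ and independent of $\omega$.

For some fixed $\omega$, the identity thus shows that $F$ is $\alpha$-close to a function of rank at most $k$ across $S$, with values in an extension of $\F$. Claim~\ref{claim:cross} gives $\delta_r(S)\le6r\alpha^{1/3}=\eps$.
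\end{proof}

\subsection{A lower bound on the number of systems}

\begin{proposition}
\label{prop:lower}
Let $n$ be even and $\eps<4^{-r-1}$. There is a function for which any list with the two properties of Theorem~\ref{thm:main} has at least $\frac1r\binom{n/2}{r-1}$ systems.
\end{proposition}

\begin{proof}
Take $F=\sum_{i\le n/2}x_iy_i$ on uniform inputs from $\{0,1\}^n$. Suppose $S$ separates $r+1$ of the pairs $(x_i,y_i)$. Then $F$ has rank at least $r+1$ on every subcube spanned by these pairs, so $\delta_r(S)\ge4^{-r-1}$.

Each set $\{x_i:i\in J\}$ with $|J|=r-1$ has rank at most $r$, so it must satisfy some system. The solutions of a system are closed under unions. The sets $J$ covered by one system therefore lie inside a single set of size at most $r$, and there are at most $r$ of them.
\end{proof}

\section{Testing partitionability}
\label{sec:test}

\begin{claim}
\label{claim:select}
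Given an implication system and a set $W$ of variables, one can find in polynomial time a solution $S$ with $|W|/3\le|S\cap W|\le2|W|/3$, if there is one.
\end{claim}

\begin{proof}
Every solution is a union of strongly connected components of the implication graph. At most two components contain more than a third of $W$. Try all ways of placing these. For each satisfiable placement there is a least and a greatest solution, and they are joined by a chain of solutions that adds one of the other components at a time. If the placement admits a solution in the required range, then the first member of the chain that contains at least a third of $W$ is also in that range.
\end{proof}

The same argument works in polynomial time for any range of length $|W|/\log n$, so the constants $1/3$ and $2/3$ are not important.

\begin{proof}[Proof of Theorem~\ref{thm:test}]
The tester runs the algorithm of Theorem~\ref{thm:main} with $\gamma=1/3$. It accepts if the run aborts or if some system has a balanced solution. If all balanced bipartitions cost more than $\eps$, it rejects with probability at least $2/3$.

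Suppose a balanced $S$ has rank at most $r$. In a frame of order $r$ that $S$ respects, the test matrix of a left and a right block never has rank greater than $r$. Its estimated score is therefore zero. The argument for part 1 of Theorem~\ref{thm:main} now applies whether or not the estimates are accurate. So $S$ satisfies one of the systems in every run that does not abort, and the error is one-sided.

For the second statement, run the algorithm with accuracies $\eps,2\eps,4\eps,\dots$ up to $1/2$, dividing the failure probability among the runs. Output the first balanced solution found. One is found once the accuracy reaches $n\delta^{1/c}$. If none is found, then $4n\delta^{1/c}>1$ and any balanced bipartition will do.
\end{proof}

\section{Partitioning under a constant rate of noise}
\label{sec:noise}

A function with a balanced bipartition of low rank can be corrected locally before that bipartition is known. We fit a matrix of small nuclear norm~\cite{SS05} on subcubes of logarithmic dimension. As in semirandom graph problems~\cite{FK01}, the convex program is not misled when the adversary leaves some of the faulty values intact.

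\begin{proposition}
\label{prop:correct}
Let $F\colon\{0,1\}^n\to\{0,1\}$ have a balanced bipartition of rank at most $r$. Let $0<\delta<1$ and $t=\lceil C(r+\log(1/\delta\gamma\lambda))\rceil$ for a large absolute constant $C$, and assume $6t\le n$. From a $\lambda$-reliable oracle $\tilde F$ one can simulate, in time $\poly(n,2^t)$ per query, a function that is $\delta$-close to $F$ with probability $1-\gamma$.
\end{proposition}

\begin{proof}
Choose a random set $J$ of $6t$ variables and let $N=2^{6t}$. A \emph{split} is a bipartition of $J$ with at least $t$ variables on each side. By Hoeffding's inequality, the hidden bipartition induces a split except with probability $2e^{-t/3}$. Assume it does.

Let $\mathcal K$ be the set of functions $\{0,1\}^J\to[0,1]$ whose matrix across some split has nuclear norm at most $\sqrt{2^rN}$. A Boolean matrix of rank $r$ over any field has at most $2^r$ distinct rows, and so has real rank at most $2^r$. Hence for each fixing of the variables outside $J$, the restriction of $F$ is in $\mathcal K$.

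On each such subcube, find $H\in\mathcal K$ that minimizes $\sum|\tilde F-H|$ up to an additive error of one. The objective is linear in $H$, and $\mathcal K$ is a union of at most $N$ convex sets, so the ellipsoid method does this deterministically in time $\poly(N)$. The simulated function is $H$ rounded to the nearest bit.

Let $\sigma$ be $-1$ on faulty inputs and $1$ elsewhere, so that $\E\sigma=2\lambda$. Whatever the adversary does, at every point
\[
|\tilde F-H|-|\tilde F-F|\ge\sigma|H-F|=2\lambda|H-F|+\xi\,(H-F),
\qquad\text{where }\xi=(\sigma-2\lambda)(1-2F).
\]
Let $\|\xi\|$ be the largest operator norm of $\xi$ across a split of the subcube. Sum the inequality over the subcube, and use the duality of the operator and nuclear norms for $H$ and for $F$ separately. We get
\[
2\lambda\sum|H-F|\le1+2\sqrt{2^rN}\,\|\xi\|.
\]
An $N_1\times N_2$ matrix with independent, bounded, mean-zero entries has operator norm $\OO(\sqrt{N_1}+\sqrt{N_2}+u)$ except with probability $2e^{-u^2}$~\cite[Theorem 4.4.5]{Ver18}. A union bound over the splits gives $\E\|\xi\|=\OO(2^{5t/2})$.

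Rounding errs on at most $2\sum|H-F|$ points of the subcube. So the overall fraction of errors is bounded by a quantity that does not depend on the adversary and has expectation $\OO(2^{(r-t)/2}/\lambda)$. Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
Let $c$ be the exponent in Theorem~\ref{thm:main}. Apply Proposition~\ref{prop:correct} with $\delta=\frac12(\eps/2n)^c$, and run that theorem on the simulated function with accuracy $\eps/2$. Allow failure probability $\gamma/2$ in each step. The cost of any bipartition differs by at most $\delta$ between the two functions. Both conclusions therefore hold for $F$ with a larger $c$.
\end{proof}

\section{Applications to branching programs}
\label{sec:app}

Call $f\colon\{0,1\}^n\to\{0,1\}$ \emph{$r$-separable} if for every set $W$ of at least two variables, some bipartition of rank at most $r$ has at least a third of $W$ on each side. An oblivious read-once branching program of width $r$ is $r$-separable, as we can cut its order at the median of $W$. So is a read-once formula with binary gates whose wires carry $r$ values, as we can cut a suitable wire.

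\begin{theorem}
\label{thm:app}
Let $\mu$ be uniform and let the Boolean oracle $F$ be $(\eps/n)^c$-close to an $r$-separable $f$. In time $(n/\eps\gamma)^c$ and with probability $1-\gamma$, one can find an order $\pi$ and real matrices $A_j(0),A_j(1)$ of dimensions at most $n^{2r}$ such that the scalar $A_1(x_{\pi(1)})\cdots A_n(x_{\pi(n)})$, rounded to the nearest bit, is $\eps$-close to $f$.
\end{theorem}

By Proposition~\ref{prop:correct}, the same conclusion can be reached from a $\lambda$-reliable oracle for $f$, with the running time and the condition on $n$ of Theorem~\ref{thm:noise}.

\begin{claim}
\label{claim:combine}
Let $F$ be Boolean and $\delta_r(S)\le(\tau/6r)^3$. Suppose $F$ is $\alpha$-close to a Boolean function $H$ of real rank at most $R$ across $S'$. Then for each of $S\cap S'$ and $S\cup S'$, $F$ is $(\alpha+2\tau)$-close to a Boolean function of real rank at most $2^rR$ across it.
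\end{claim}

\begin{proof}
By complementation it is enough to treat $S\cap S'$. Let $X$ and $Y$ be assignments to $S$ and $\Sbar$. By Claim~\ref{claim:cross}, $F$ is $\tau$-close to a function that depends on $Y$ only through its \emph{type} $(F(a_p,Y))_p$. There are at most $2^r$ types.

Choose a random representative of each type, and let $Y^*$ be the one for $Y$. Then $(X,Y^*)$ is distributed according to $\mu$, so $F(X,Y)\ne H(X,Y^*)$ with probability at most $2\tau+\alpha$. Fix representatives that achieve this. The function $H(X,Y^*)$ is a sum, over the types, of the indicator of the type times a restriction of $H$ to $S$. Each term has rank at most $R$ across $S\cap S'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:app}]
Let $\tau=\eps/64n^2$, and run Theorem~\ref{thm:main} on $F$ with accuracy $(\tau/6r)^3$. For a large enough $c$, its output covers all bipartitions of rank at most $r$ of $f$.

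We order a set $W$ of variables recursively. By Claim~\ref{claim:select}, find a solution $S$ that has at least a third of $W$ on each side, and place $W\cap S$ before $W\setminus S$. The recursion has depth $d\le\log_{3/2}n$. Every prefix of the final order is obtained from the empty set or the full set by at most $d$ unions and intersections with the chosen sets $S$. By Claim~\ref{claim:combine}, for each $j$ the function $F$ is $2n\tau$-close to a Boolean function $H_j$ of real rank at most $R=2^{rd}\le n^{2r}$ across the $j$-th prefix.

It remains to run the tensor-train SVD~\cite{Ose11} with sampled inner products. We construct spaces $E_j$ of functions of the first $j$ variables, each of dimension at most $R$ and with an explicit orthonormal basis. The space $E_0$ consists of the constants, and $E_j\subseteq E_{j-1}\otimes\mathbb R^2$. Let $\Pi_j$ be the orthogonal projection onto $E_j$, acting on the first $j$ variables.

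The function $\Pi_{j-1}H_j$ has rank at most $R$ across the $j$-th prefix. By the Eckart--Young theorem, some choice of $E_j$ satisfies
\[
\|\Pi_{j-1}F\|_2^2-\|\Pi_jF\|_2^2\le\|\Pi_{j-1}(F-H_j)\|_2^2\le2n\tau.
\]
This choice is a top eigenspace of the matrix with entries $\E[u(X)F(X,Y)\,u'(X')F(X',Y)]$, where $u,u'$ range over the basis of $E_{j-1}\otimes\mathbb R^2$ and $X,X',Y$ are independent. Each entry is the mean of a random variable of variance at most one. So polynomially many samples give an $E_j$ that loses at most a further $\eps/32n$.

Summing over $j$, we get $\|F-\Pi_nF\|_2^2\le\eps/16$. Estimating the coefficients of $F$ in $E_n$ gives a function at squared distance at most $\eps/8$ from $F$. By the nesting of the spaces, it is a matrix product of the required form. After rounding it is $\eps/2$-close to $F$, and hence $\eps$-close to $f$.
\end{proof}

\begin{thebibliography}{BDGT24}

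\bibitem[AS94]{AS94} R. Agrawal and R. Srikant. Fast algorithms for mining association rules in large databases. In \emph{VLDB}, 1994.

\bibitem[BBB+00]{BBB00} A. Beimel, F. Bergadano, N. H. Bshouty, E. Kushilevitz, and S. Varricchio. Learning functions represented as multiplicity automata. \emph{J. ACM}, 47(3), 2000.

\bibitem[BDGT24]{BDGT24} V. Bhargava, P. Dutta, S. Ghosh, and A. Tengse. The complexity of order-finding for ROABPs. Preprint, 2024.

\bibitem[BP21]{BP21} A. Bogdanov and G. Prakriya. Direct sum and partitionability testing over general groups. In \emph{ICALP}, 2021.

\bibitem[BPP+25]{BPP25} M. Boja\'nczyk, M. Pilipczuk, W. Przybyszewski, M. Soko\l owski, and G. Stamoulis. Low rank MSO. arXiv:2502.08476, 2025.

\bibitem[BW20]{BW20} A. Bogdanov and B. Wang. Learning and testing variable partitions. In \emph{ITCS}, 2020. arXiv:2003.12990.

\bibitem[CLZ22]{CLZ22} Z. Chen, J. Lu, and A. R. Zhang. One-dimensional tensor network recovery. arXiv:2207.10665, 2022.

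\bibitem[Cur62]{Cur62} H. A. Curtis. \emph{A New Approach to the Design of Switching Circuits}. Van Nostrand, 1962.

\bibitem[FK01]{FK01} U. Feige and J. Kilian. Heuristics for semirandom graph problems. \emph{J. Comput. Syst. Sci.}, 63(4), 2001.

\bibitem[Gee96]{Gee96} J. F. Geelen. \emph{Matchings, Matroids and Unimodular Matrices}. PhD thesis, University of Waterloo, 1996.

\bibitem[GG95]{GG95} R. Gavald\`a and D. Guijarro. Learning ordered binary decision diagrams. In \emph{ALT}, 1995.

\bibitem[GTZ97]{GTZ97} S. A. Goreinov, E. E. Tyrtyshnikov, and N. L. Zamarashkin. A theory of pseudoskeleton approximations. \emph{Linear Algebra Appl.}, 261, 1997.

\bibitem[KN97]{KN97} E. Kushilevitz and N. Nisan. \emph{Communication Complexity}. Cambridge University Press, 1997.

\bibitem[MN06]{MN06} P. Massart and \'E. N\'ed\'elec. Risk bounds for statistical learning. \emph{Ann. Statist.}, 34(5), 2006.

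\bibitem[Nak00]{Nak00} A. Nakamura. Query learning of bounded-width OBDDs. \emph{Theor. Comput. Sci.}, 241:83--114, 2000.

\bibitem[OS26]{OS26} S. Oum and M. Soko\l owski. Polynomial-size encoding of all cuts of small value in integer-valued symmetric submodular functions. arXiv:2603.10710, 2026.

\bibitem[Ose11]{Ose11} I. V. Oseledets. Tensor-train decomposition. \emph{SIAM J. Sci. Comput.}, 33(5), 2011.

\bibitem[RS25]{RS25} C. Ramya and P. Shastri. On the hardness of order finding and equivalence testing for ROABPs. arXiv:2509.13238, 2025.

\bibitem[Sch80]{Sch80} J. T. Schwartz. Fast probabilistic algorithms for verification of polynomial identities. \emph{J. ACM}, 27(4), 1980.

\bibitem[SS05]{SS05} N. Srebro and A. Shraibman. Rank, trace-norm and max-norm. In \emph{COLT}, 2005.

\bibitem[SV10]{SV10} A. Shpilka and I. Volkovich. On the relation between polynomial identity testing and finding variable disjoint factors. In \emph{ICALP}, 2010.

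\bibitem[Ver18]{Ver18} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\end{thebibliography}

\appendix

\section{Sampling and running time}
\label{app:impl}

We complete the proof of Theorem~\ref{thm:main}. Here ``polynomial'' means at most $(n/\eps\gamma)^{2^{\OO(r)}}$.

\paragraph{Estimates}
The algorithm estimates polynomially many probabilities, each to inverse polynomial accuracy. By Hoeffding's inequality and Proposition~\ref{prop:product}, polynomially many draws make all the estimates accurate and all the searches successful, except with probability $\gamma/3$. Until the first such failure, every frame has the parameters stated in Section~\ref{sec:main}.

\paragraph{Evaluating and drawing mixtures}
Let the \emph{weight} of $\omega$ be the product, over the blocks, of the number of assignments that occur in $\omega_P$. By smoothness and independence its expectation is at most $\Lambda$. The pivot can be evaluated with this many queries, and with a number of operations larger by a factor of $\poly(n,r)$. Each membership query of Algorithm~\ref{alg:product} is made at a point with marginal law $\nu$, so it has polynomial expected cost. Likewise, a test matrix involves at most $144\Lambda$ assignments in expectation.

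A draw from a spread frame or a child takes a constant number of draws from the previous frame, and merging only regroups a draw. A draw from a repaired frame uses rejection sampling. It takes $\OO(m/\eta_k^2)$ draws from the previous frame in expectation, together with a membership test in $G_P$ for each. Such a test evaluates the pivot at a point that agrees with the stored $z$ outside $P$. Since $z$ was chosen among polynomially many samples, its expected weight is polynomial.

The expected cost of a draw therefore grows from order $k$ to order $k+1$ by a factor of $\poly(m/\eta_k)$ and a polynomial additive term. So the expected running time up to the first failure is polynomial. We abort after $3/\gamma$ times this bound, which adds at most $\gamma/3$ to the failure probability.

\paragraph{Removing the indeterminates}
In the actual computation each fresh indeterminate is replaced by an independent random element of a set $\Gamma\subseteq\F$. If $\F$ is too small, we take $\Gamma$ in an extension field. The costs above count operations on these elements.

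The indeterminates affect the algorithm only through decisions on whether a matrix has a nonzero minor of a given size, which is at most $r+1$. At each order, spreading or repairing raises the degree of a matrix entry by at most one per block. So these minors have degree $\OO(r^2n)$.

The symbolic run is independent of the substituted values. By the Schwartz--Zippel lemma~\cite{Sch80}, each of its decisions is reproduced except with probability $\OO(r^2n/|\Gamma|)$. For $\Gamma$ of polynomial size, all of them are reproduced except with probability $\gamma/3$. \qed

\end{document}
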